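\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\OFF}{\mathrm{OFF}}

\begin{document}
\title{Stochastic Clearing Systems with Multiple Inputs and Finite Vehicle Capacity: Threshold Optimality and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time clearing systems with many types of divisible input, linear waiting costs, and vehicles of fixed cost and finite capacity. The inputs are exogenous and nonnegative, and may be nonstationary and arbitrarily dependent. First, we show that a monotone threshold policy minimizes expected total or discounted cost, with or without a limit on the fleet. Second, as our main result, we give a randomized polynomial-time approximation scheme for the undiscounted finite-horizon problem with an unlimited fleet. Given only a conditional simulator of the input, its expected cost is at most $1+\varepsilon$ times that of the optimal policy. Third, for unit arrivals of independent and identically distributed types and an integer capacity $Q$, we show that an instantaneous rate policy which also sends full vehicles is within a factor $1/(1-(1-1/Q)^Q)<e/(e-1)$ of the optimal average cost. No smaller factor holds for policies that empty the system at every dispatch.
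\end{abstract}

\section{Introduction}

A stochastic clearing system accumulates a random input and removes it in batches, paying a fixed cost for each removal and a waiting cost in between \cite{Stid74,Stid77}. Shipment consolidation and vehicle dispatching are the standard examples. In both, several types of demand share a vehicle, and some types are more costly to delay than others.

Wei, \c{C}etinkaya and Cline \cite{WCC} studied such a system with drifted Brownian inputs. Their instantaneous rate policy (IRP) clears the system when the total rate of waiting cost reaches a threshold. They proved that it is optimal among renewal-type policies whose cycles have a finite second moment. Thus one number summarizes the state, however many inputs there are.

This reduction requires that every clearing empties the system and that the inputs have stationary independent increments. In practice vehicles have a capacity, and orders are seasonal and correlated. It may then pay to hold back patient items and use them later to fill vehicles that urgent items will need anyway. The state consists of the whole load vector and the observed history, so the dynamic program is exponentially large in both the number of types and the horizon.

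In this paper we show that the problem remains tractable without either assumption. We determine the form of an optimal policy, approximate its cost within any fixed relative error by a policy that runs in polynomial time, and find the exact worst-case loss from insisting on complete clearing.

\subsection{Related Work}

For a single Poisson input and finite capacity, \cite{DS73} proves the optimality of a control limit. The multiproduct problem with one vehicle per period is studied in \cite{PP03,PP07}. Those papers establish priority loading and monotonicity of the value function, and use approximate dynamic programming, evaluated numerically, to cope with the dimension. For two classes of compound Poisson orders, \cite{SEB18} proves that threshold policies are optimal under particular conditions. Markovian inputs with age-dependent penalties are treated in \cite{HBC20}.

For deterministic demand, the analogous lot-sizing problem is studied in \cite{AT05}. It is solved in \cite{ATW09} by a linear program based on cumulative items and mixing sets. Our convex formula for the waiting cost is the clearing counterpart of that formulation. The rounding that accompanies it is familiar from multimodularity and discrete convexity \cite{Haj85,Mur03}, and our threshold proof follows the lattice method of \cite{Top78}.

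Constant-factor guarantees are known for several related models. Uncapacitated clearing under arbitrary input is the TCP acknowledgment problem, where the best ratios to the hindsight optimum are $2$ for deterministic policies and $e/(e-1)$ for randomized ones \cite{DGS01,KKR03}. Hence comparison with hindsight alone cannot give an approximation scheme. Constant factors are also known for aggregation on trees with Poisson arrivals \cite{MPRS24}, for some capacitated aggregation problems with a maximum-delay cost \cite{LRL26}, and for inventory models with correlated demand \cite{LPRS07,LS13}. Our repair step uses the cost-balancing idea of \cite{DGS01,LPRS07}.

We use the simulator model in which \cite{CG18} approximates high-dimensional optimal stopping. In \cite{CCG25,ZJ25}, a fixed number of stochastic gradient steps on a multistage convex program is evaluated by recursive simulation, and we borrow this technique. For suitably bounded problems with horizon $T$, those papers obtain an additive error $\varepsilon T$, with work per decision independent of $T$. Their results do not give a relative error here. The optimal cost may be far below $T$, the gradients have no uniform bound, and one dispatch may affect the load for the whole horizon. We are not aware of an earlier approximation scheme for capacitated clearing with an arbitrary number of types, even with inputs independent over time.

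\subsection{Contributions}

All results concern discrete time, exogenous nonnegative inputs, divisible loads and linear waiting costs.
\begin{enumerate}
\item For total or discounted cost, the optimal number of vehicles can be chosen nondecreasing in the load of every type and in the urgency of the load (Theorem \ref{thm:threshold}). This holds for any number of types, any input law of finite cost, and a finite or infinite fleet.
\item For undiscounted cost over $T$ periods and an unlimited fleet, we construct a randomized policy with expected cost at most $1+\varepsilon$ times the optimum (Theorem \ref{thm:main}). It needs only a conditional simulator. Its running time is $(T+1)^{O(\varepsilon^{-11})}$ times a polynomial of fixed degree in the number of types and the encoding length. The main step is to find, without foresight, a set of candidate dispatch times whose size is proportional to the optimal cost and not to $T$ (Proposition \ref{prop:sparse}).
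\item For unit arrivals of i.i.d.\ types and integer capacity $Q$, the worst-case average cost ratio of complete clearing is exactly $1/(1-(1-1/Q)^Q)$. An IRP that also sends full vehicles achieves this guarantee (Theorem \ref{thm:irp}).
\end{enumerate}

Section \ref{sec:problem} describes the model and the two criteria. Section \ref{sec:total} treats total cost and Section \ref{sec:average} treats average cost. Section \ref{sec:conclusions} concludes, and the Appendix proves Proposition \ref{prop:sparse}.

\section{Problem Description}\label{sec:problem}

There are $n$ types of items, with waiting costs $\omega_1\ge\dots\ge\omega_n>0$ per unit of volume per period. The system starts empty. At the start of period $t=1,2,\dots$, the dispatcher observes a random element $\xi_t$ with countably many possible values. It specifies the nonnegative volume of each type arriving in that period, and may carry other information such as forecasts. The law of $\xi=(\xi_1,\xi_2,\dots)$ is arbitrary but is not affected by the decisions. We call $\xi_{[t]}=(\xi_1,\dots,\xi_t)$ the \emph{history}. A process is \emph{adapted} if its $t$-th term is a function of $\xi_{[t]}$.

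The dispatcher then sends $d_t\in\{0,1,2,\dots\}$ vehicles. Each costs $A>0$ and carries any mixture of waiting items of total volume at most $Q$. The items left behind incur the waiting cost $W_t$ of the period. A policy chooses vehicles and loads from the history, possibly with independent randomization. We do not include per-unit transport costs.

A \emph{fleet limit} permits at most $m$ dispatches in any $\ell$ consecutive periods, as with $m$ vehicles and round trips of length $\ell$. We allow such a limit in Subsection \ref{sub:threshold}. Elsewhere the fleet is unlimited.

\subsection{Total Cost Criterion}

For a horizon $T$ and a discount factor $\beta\in(0,1]$, let
\[
TC=\E\Bigl[\sum_{t=1}^T\beta^{t-1}(Ad_t+W_t)\Bigr],
\]
and let $TC^*$ be its infimum over all policies. Conditioning on the randomization shows that deterministic policies have the same infimum. We assume that never dispatching has finite cost. Outside Subsection \ref{sub:threshold} we take $T<\infty$ and $\beta=1$, and the assumption then says that the total input has finite mean.

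A \emph{conditional simulator} takes a history $h$ of positive probability and returns an independent sample of $\xi_{[T]}$ conditioned on beginning with $h$. In statements about running time, costs and volumes are rational. The encoding length is the largest one among the data and the observed or simulated paths.

\subsection{Average Cost Criterion}\label{sub:ac}

For the second criterion, $Q$ is a positive integer, one unit arrives in each period, and the types of successive units are i.i.d. This describes independent Poisson inputs observed at their arrival epochs. Let
\[
AC=\limsup_{T\to\infty}\frac1T\,\E\Bigl[\sum_{t=1}^T(Ad_t+W_t)\Bigr],
\]
and let $AC^*$ be its infimum over all policies.

\section{Total Cost Model}\label{sec:total}

In this section we choose the units of volume and money so that $Q=A=1$. Subsection \ref{sub:formula} expresses the waiting cost in terms of the dispatch counts and gives an exact convex relaxation. Subsection \ref{sub:threshold} derives the threshold structure. Subsection \ref{sub:repair} replaces the objective by one with bounded gradients, and Subsection \ref{sub:sparse} restricts the dispatch times. Together these two steps make the number of gradient iterations depend on $\varepsilon$ alone, which yields the approximation scheme in Subsection \ref{sub:scheme}.

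\subsection{A Convex Formula for the Waiting Cost}\label{sub:formula}

Let $\Lambda_k(s,t)$ be the volume of types $1,\dots,k$ arriving in periods $s+1,\dots,t$. Let $y_k(t)$ be the volume of these types left after the dispatches of period $t$. With $\omega_{n+1}=0$ and $\theta_k=\omega_k-\omega_{k+1}\ge0$, we have $W_t=\sum_k\theta_ky_k(t)$. Write $D(t)=d_1+\dots+d_t$. \emph{Priority loading} fills the vehicles as far as possible, in the order $1,\dots,n$.

\begin{lem}\label{lem:load}
For given dispatch counts, priority loading minimizes every $y_k(t)$, and it gives
\begin{equation}\label{eq:load}
y_k(t)=\max_{0\le s\le t}\{\Lambda_k(s,t)-D(t)+D(s)\}.
\end{equation}
\end{lem}

\begin{proof}
Items arriving after period $s$ can leave only on vehicles sent after period $s$. So the right side is a lower bound under any loading. Priority loading gives $y_k(t)=(y_k(t-1)+\Lambda_k(t-1,t)-d_t)_+$, and (\ref{eq:load}) follows by induction.
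\end{proof}

We therefore identify a deterministic policy with an adapted integer process $d$. Fix an input path. For $x\in\mathbb{R}^T$, put $X(t)=x_1+\dots+x_t$ and $|x|=X(T)$, and define
\begin{equation}\label{eq:convex}
W_t(x)=\sum_{k=1}^n\theta_k\int_0^1\max_{0\le s\le t}\bigl\{\lceil\Lambda_k(s,t)-v\rceil-X(t)+X(s)\bigr\}\,dv,
\end{equation}
\[
G(x)=\sum_{t=1}^TW_t(x),\qquad F(x)=|x|+G(x).
\]
The function $W_t$ is convex, and the term $s=t$ shows that it is nonnegative. It is nonincreasing in each of the sums $x_{s+1}+\dots+x_t$. Each integrand is a step function of $v$ with at most $t+1$ steps, whose locations do not depend on $x$. Hence $G$ has a linear programming representation of size polynomial in $n$ and $T$.

The next result shows that fractional vehicles can be implemented at no loss.

\begin{prop}\label{prop:round}
Let $x\ge0$, let $U$ be uniform on $[0,1)$, and dispatch according to $D(t)=\lfloor X(t)+U\rfloor$. Averaged over $U$, the number of vehicles is $|x|$ and the waiting cost of period $t$ is $W_t(x)$.
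\end{prop}

\begin{proof}
For every real $a$, we have $\E\lfloor a+U\rfloor=a=\int_0^1\lceil a-v\rceil dv$. This gives the first claim. Since $D$ is integer valued, it also turns (\ref{eq:load}) into
\begin{align*}
y_k(t)+D(t)&=\int_0^1\max_s\{\lceil\Lambda_k(s,t)-v\rceil+D(s)\}\,dv\\
&=\int_0^1\Bigl\lfloor\max_s\{\lceil\Lambda_k(s,t)-v\rceil+X(s)\}+U\Bigr\rfloor dv.
\end{align*}
Averaging over $U$ gives (\ref{eq:convex}).
\end{proof}

The rounding uses no future information. For an integer schedule $d$, $F(d)$ is its actual cost. The \emph{hindsight optimum} $\OFF=\min_dF(d)$ of a path therefore equals $\min_{x\ge0}F(x)$ and can be computed by linear programming.

\subsection{Optimality of Threshold Policies}\label{sub:threshold}

Here we allow $\beta\le1$, $T\le\infty$ and a fleet limit. Fix the current period, the history and the past dispatch times. Let $y=(y_1,\dots,y_n)$, where $y_k$ is the volume of types $1,\dots,k$ present just before the decision. Let $J(y,e)$ be the infimum of the expected discounted cost from now on when $e$ vehicles are sent now. Since $J(y,e)\ge e$ and $J(y,0)<\infty$, there is a smallest feasible minimizer $e^*(y)$.

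\begin{thm}\label{thm:threshold}
It is optimal to send $e^*(y)$ vehicles in every period, with priority loading. Moreover, for every integer $j\ge0$,
\[
y_k\le y_k'+j\ \text{ for all }k\qquad\Longrightarrow\qquad e^*(y)\le e^*(y')+j.
\]
\end{thm}

\begin{proof}
In a countable-state dynamic program with nonnegative costs, a policy that always attains the minimum in the optimality equation of the optimal value function is optimal \cite{Str66}. This is the first claim.

Renumber the current period as $0$, and define $D$ by $D(-1)=0$ and $D(t)-D(t-1)=d_t$ for all past and future $t$. The constraints are $D(t)-D(t-1)\ge0$ and $D(t)-D(t-\ell)\le m$. As in Lemma \ref{lem:load}, for $t\ge0$ we have $y_k(t)=Z(y,D)-D(t)$, where for this $k$ and $t$
\[
Z(y,D)=\max\Bigl\{y_k+\Lambda_k(0,t),\ \max_{0\le s\le t}\bigl[\Lambda_k(s,t)+D(s)\bigr]\Bigr\}.
\]

Let $e=e^*(y)$ and $e'=e^*(y')$, and suppose that $e>e'+j$. Take any policies $D$ from $y$ and $D'$ from $y'$ with first decisions $e$ and $e'$. Run them on the same input and define
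\[
\underline D=\min\{D,D'+j\},\qquad \overline D=\max\{D-j,D'\}.
\]
Both are adapted and agree with the given past. Both are feasible, because difference constraints are preserved by shifts, minima and maxima. Their first decisions are $e'+j$ and $e-j$. From $y_k\le y'_k+j$ we obtain
\begin{align*}
Z(y,\underline D)&\le\min\{Z(y,D),\,Z(y',D')+j\},\\
Z(y',\overline D)+j&=\max\{Z(y,D),\,Z(y',D')+j\}.
\end{align*}
Thus $Z(y,\underline D)+Z(y',\overline D)\le Z(y,D)+Z(y',D')$. All other cost terms are linear in $D$, and $\underline D+\overline D=D+D'$. Summing the costs and taking expectations and infima gives
\[
J(y,e'+j)+J(y',e-j)\le J(y,e)+J(y',e').
\]
Since $e'$ is optimal at $y'$, it follows that $J(y,e'+j)\le J(y,e)$. This contradicts the choice of $e$ as the smallest minimizer.
\end{proof}

\begin{rem}
With $j=0$, adding items or making them more urgent never cancels a dispatch. Each type thus has a control limit, which is nonincreasing in the loads of the other types. With $j=1$, an additional vehicle load triggers at most one additional vehicle.
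\end{rem}

\subsection{Rate-Proportional Repair}\label{sub:repair}

A missing vehicle can be arbitrarily expensive, so the gradients of $F$ have no uniform bound. To remove this difficulty, we allow extra vehicles to be bought in hindsight at a price $L\ge1$. Define
\[
H(x)=\min_{z\ge0}\{G(x+z)+L|z|\},\qquad F_L(x)=|x|+H(x).
\]
The function $H$ is convex and nonincreasing, and $H(x)\le H(x+z)+L|z|$ for $z\ge0$. So every coordinate of every subgradient of $F_L$ lies in $[1-L,1]\subset[-L,L]$.

For large $L$, this use of hindsight has little value. It can be matched by dispatching at an additional rate proportional to the instantaneous waiting cost.

\begin{lem}\label{lem:repair}
Given $x\ge0$, define $z_1,z_2,\dots$ successively by
\begin{equation}\label{eq:repair}
Lz_t=W_t(x+z).
\end{equation}
Then $z_t$ depends only on $x_1,\dots,x_t$ and $\xi_{[t]}$, and on every path $F(x+z)\le(1+1/L)F_L(x)$.
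\end{lem}

\begin{proof}
The right side of (\ref{eq:repair}) involves only periods up to $t$. It is nonnegative, continuous and nonincreasing in $z_t$, so there is a unique solution $z_t\ge0$.

Let $z^*$ attain $H(x)$, and put
\[
\Phi_t=\max_{0\le s\le t}\sum_{u=s+1}^t(z_u^*-z_u),
\]
so that $\Phi_0=0$ and $\Phi_t=(\Phi_{t-1}+z_t^*-z_t)_+$. If $\Phi_t=0$, each sum of $z$ over an interval ending at $t$ is at least that of $z^*$. Hence $W_t(x+z)\le W_t(x+z^*)$. If $\Phi_t>0$, then $W_t(x+z)=Lz_t=L(\Phi_{t-1}+z_t^*-\Phi_t)$. In both cases,
\[
W_t(x+z)\le W_t(x+z^*)+L(\Phi_{t-1}+z_t^*-\Phi_t).
\]
Summation gives $G(x+z)\le H(x)$. Since $|z|=G(x+z)/L$, the result follows.
\end{proof}

\begin{rem}
Taking $x=0$ and $L=1$ and rounding gives a policy that needs no simulator and has expected cost at most $2\,\OFF$ on every path.
\end{rem}

\subsection{A Sparse Set of Dispatch Times}\label{sub:sparse}

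We now construct candidate dispatch times that nearly suffice for every policy. The difficulty is that the system cannot be emptied at regular intervals at small cost: a large patient load may be waiting for spare room in vehicles far in the future. The construction must allow for such leftovers without knowing which items a policy has left.

Fix an integer $L\ge2$, and put
\[
\delta=1/L,\qquad R=L^2,\qquad \nu=L^7.
\]
Regard period $t$ as the interval $[t,t+1)$, with its input arriving at time $t$. There is no input in $[0,1)$. For a finite multiset $\sigma\subset[1,T+1)$ of departure times, let $\sigma[a,u]$ count its points in $[a,u]$. For an integer $b\ge0$ and a time $u\ge b$, define
\begin{equation}\label{eq:local}
W^b(u;\sigma)=\sum_{k=1}^n\theta_k\max_{s=b,\dots,\lfloor u\rfloor}\bigl\{\Lambda_k(s,\lfloor u\rfloor)-\sigma[s+1,u]\bigr\}.
\end{equation}
This is the waiting cost rate when the inputs of periods up to $b$ are ignored. The construction has three parts.

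\emph{Young items.} An item of type $i$ is \emph{young} for the first $R/\omega_i$ time units after its arrival, and \emph{old} afterwards. Let $v_k(u)$ be the young volume of types $1,\dots,k$ at time $u$, whether or not it has been shipped. Put $V(u)=\sum_k\theta_kv_k(u)$.

\emph{Blocks.} Let $\OFF(b,t)$ be the hindsight optimum for periods $b+1,\dots,t$, starting empty. Put $b_0=0$, and let $b_{j+1}$ be the first period $t\le T$ after $b_j$ with $\OFF(b_j,t)>R$. If $b_r$ is the last period so defined, put $b_{r+1}=T+1$. The intervals $[b_j,b_{j+1})$, $0\le j\le r$, are the \emph{blocks}.

\emph{Ticks.} The \emph{global ticks} are the times before $T+1$ at which $\int_0^uV$ first reaches $\delta,2\delta,\dots$. For each block, with start $b$, and each set $S\subset\{1,\dots,\nu\}$, we also run the clock
\begin{equation}\label{eq:clock}
C(u)=\int_b^u\bigl(V(w)+W^b(w;\sigma)\bigr)dw,
\end{equation}
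with $\sigma$ initially empty. For $i\le\nu$, its $i$-th \emph{local tick} is the first time in the block, if any, at which $C=i\delta$. That time is added to $\sigma$ exactly when $i\in S$.

Let $p_t$ be the number of global and local ticks in $[t,t+1)$, counted with multiplicity over all $S$. The process $p$ is adapted and does not depend on any policy. Computing it takes at most $T$ linear programs and $2^\nu$ runs of a piecewise linear clock per block. The global ticks in a period are counted directly from $\int V$.

\begin{prop}\label{prop:sparse}
On every path, $|p|\le3^\nu\,\OFF$. For every deterministic policy $d$ there is an adapted process $x^*$ such that, on every path,
\[
0\le x^*\le p,\qquad |x^*|\le|d|,\qquad F_L(x^*)\le(1+9/L)F(d).
\]
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Approximation Scheme}\label{sub:scheme}

Given $\varepsilon\in(0,1]$, take $L=\lceil13/\varepsilon\rceil$, $\eta=L^{-3}$ and $K=2L^{11}$. We define functions $x^1,\dots,x^{K+1}$ on histories by multiplicative weight updates \cite{AHK12}, and evaluate them recursively as in \cite{CCG25,ZJ25}.

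For a history $h$ of length $t$, let $x^1(h)=3^{-\nu}p_t(h)$. For each pair $(j,h)$, let $\xi^{j,h}$ be an independent output of the simulator at $h$. On this path, choose by a fixed deterministic rule a subgradient of $F_L$ at the vector $(x^j(\xi^{j,h}_{[s]}))_{s\le T}$. Let $g^j(h)$ be its $t$-th coordinate, and set
\begin{equation}\label{eq:update}
x^{j+1}(h)=x^j(h)\bigl(1-\eta g^j(h)\bigr).
\end{equation}
Each sample is drawn when it is first needed and is then stored.

The policy draws one uniform variable $U$. In period $t$ it does the following.
\begin{enumerate}
\item Compute $\bar x_t=K^{-1}\sum_{j=1}^Kx^j(\xi_{[t]})$.
\item Compute $z_t$ from (\ref{eq:repair}) with $x=\bar x$.
\item Bring the cumulative number of vehicles to $\lfloor U+\sum_{s\le t}(\bar x_s+z_s)\rfloor$, with priority loading.
\end{enumerate}

\begin{thm}\label{thm:main}
Let $T<\infty$ and $\beta=1$, and let the fleet be unlimited. For every input law with finite mean, this policy satisfies
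\[
TC\le(1+\varepsilon)\,TC^*.
\]
It makes $(T+1)^{O(\varepsilon^{-11})}$ calls to the conditional simulator. Its other work is $(T+1)^{O(\varepsilon^{-11})}$ times a polynomial of fixed degree in $n$ and the encoding length.
\end{thm}

\begin{proof}
Let $d$ be a deterministic policy with $f=\E F(d)<\infty$, and take $x^*$ from Proposition \ref{prop:sparse}. We write $x^j_t=x^j(\xi_{[t]})$ and $g^j_t=g^j(\xi_{[t]})$ on the actual path. Then $\E|x^*|\le f$ and $\E|x^1|\le\E\,\OFF\le f$. Since $|\eta g^j_t|\le1/2$, we have $0\le x^j\le2^Kx^1$, so all expectations below are finite.

First fix a path and a period with $p_t>0$. With $0\log0=0$, put
\[
\Psi^j=x_t^*\log(x_t^*/x_t^j)-x_t^*+x_t^j\ge0.
\]
Because $x_t^*\le p_t=3^\nu x_t^1$, we have $\Psi^1\le(\nu\log3)x_t^*+x_t^1$. The inequality $-\log(1-w)\le w+w^2$ for $|w|\le1/2$, applied to (\ref{eq:update}), gives
\[
\Psi^{j+1}-\Psi^j\le-\eta g_t^j(x_t^j-x_t^*)+\eta^2L^2x_t^*.
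\]
Therefore
\[
\frac1K\sum_{j=1}^Kg_t^j(x_t^j-x_t^*)\le\frac{(\nu\log3)x_t^*+x_t^1}{\eta K}+\eta L^2x_t^*.
\]
If $p_t=0$, both sides vanish. Summing over $t$ and taking expectations, we obtain
\begin{equation}\label{eq:regret}
\frac1K\sum_{j=1}^K\E\sum_{t=1}^Tg_t^j(x_t^j-x_t^*)\le\Bigl(\frac{2\nu}{\eta K}+\eta L^2\Bigr)f=\frac{2f}{L}.
\end{equation}

Next condition on all samples with first index less than $j$. Then $x^j$ is a fixed adapted process, and the subgradient chosen at $x^j$ is a fixed function $\nabla^j$ of the path. By construction, the mean of $g^j(h)$ is the conditional mean of $\nabla^j_t(\xi)$ given $\xi_{[t]}=h$. The actual path is independent of the samples, and $x_t^j-x_t^*$ is a function of $\xi_{[t]}$. Hence
\[
\E\sum_tg_t^j(x_t^j-x_t^*)=\E\sum_t\nabla^j_t(\xi)(x_t^j-x_t^*)\ge\E F_L(x^j)-\E F_L(x^*).
\]
By (\ref{eq:regret}), convexity and Proposition \ref{prop:sparse}, $\E F_L(\bar x)\le(1+11/L)f$. Proposition \ref{prop:round} and Lemma \ref{lem:repair} now give
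\[
TC=\E F(\bar x+z)\le(1+1/L)(1+11/L)f\le(1+13/L)f\le(1+\varepsilon)f.
\]
The policy does not depend on $d$, so we may take the infimum over $d$.

It remains to bound the work. One value of $x^{j+1}$ requires one simulator call, $T$ values of $x^j$, and one subgradient. So each period requires at most $(T+1)^K$ simulator calls, subgradients and evaluations of $p$.

We obtain each subgradient from an optimal vertex of the dual of the linear program for $H(x)$. The dual feasible region does not depend on $x$, so the subgradient has polynomial encoding length regardless of $j$. Lengths therefore grow only additively in (\ref{eq:update}). The same is true over the $\nu$ ticks of a local clock, since each tick is an affine function of the preceding one with coefficients of polynomial length. Finally, $z_t$ is the least solution of $Lz_t\ge W_t(\bar x+z)$ and is found by linear programming. The vector $z$ has polynomial length because it solves the nonsingular triangular system given by the active affine pieces of (\ref{eq:convex}). As $K=O(\varepsilon^{-11})$ and $2^\nu\le(T+1)^K$, the stated bound follows.
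\end{proof}

\begin{rem}
The benchmark is the best policy that uses the entire history, including any forecasts. No bound is imposed on the ratios between costs, or on the size or rarity of bursts of input. The exponent is large and has not been optimized, so the theorem should be read as a complexity result.
\end{rem}

\section{Average Cost Model}\label{sec:average}

We return to the original units and to the stationary model of Subsection \ref{sub:ac}. A \emph{complete clearing policy} leaves nothing behind in any period in which it dispatches, and may use several vehicles to do so. The \emph{capacitated IRP} with threshold $M$ is one such policy. It sends a vehicle as soon as the waiting cost rate of the load reaches $M$ or its volume reaches $Q$. Subsection \ref{sub:lower} bounds the cost of every policy from below, and Subsection \ref{sub:compare} compares the capacitated IRP with this bound.

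\subsection{A Lower Bound}\label{sub:lower}

Let $w_t$ be the waiting cost rate of the $t$-th unit, and let $S_j=w_1+\dots+w_j$ with $S_0=0$. For $\gamma>0$ define
\[
\varphi(\gamma)=\sum_{j\ge0}\E(\gamma-S_j)_+.
\]
This function is finite and continuous, since $S_j\ge j\omega_n$.

\begin{lem}\label{lem:lower}
If $\varphi(\gamma)\le A$, then $AC^*\ge\gamma+(A-\varphi(\gamma))/Q$.
\end{lem}

\begin{proof}
If $s\le t$ is the latest period with a dispatch, or $s=0$ when there is none, then $W_t\ge S_t-S_s$. Hence
\[
\sum_{t=1}^T(\gamma-W_t)\le\sum_{s=0}^T1_{\{s=0\text{ or }d_s\ge1\}}\sum_{j\ge0}(\gamma-S_{s+j}+S_s)_+.
\]
Each indicator is independent of the later arrivals, so the right side has mean at most $\varphi(\gamma)(1+\E D(T))$. The expected cost of $T$ periods is thus at least
\[
\gamma T-\varphi(\gamma)+(A-\varphi(\gamma))\,\E D(T).
\]
Also $QD(T)\ge T-y_n(T)$. If $AC<\infty$, then $\E y_n(T)$ is bounded along a subsequence, because $W_T\ge\omega_ny_n(T)$. Dividing by $T$ along this subsequence proves the lemma.
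\end{proof}

\subsection{Comparison of Complete and Partial Clearing}\label{sub:compare}

Put $\rho_Q=1/(1-(1-1/Q)^Q)$, which increases to $e/(e-1)$ as $Q\to\infty$. The proof below uses the fact that a first passage time of $S$ is ``new better than used,'' together with a standard tail comparison for such variables \cite{BP75}.

\begin{thm}\label{thm:irp}
In the model of Subsection \ref{sub:ac}, some capacitated IRP has $AC\le\rho_QAC^*$. Conversely, for every $Q\ge2$ and $\rho<\rho_Q$, there is an instance with two types in which every complete clearing policy has $AC>\rho\,AC^*$.
\end{thm}

\begin{proof}
Let $\mu_-(\gamma)=\sum_j\Pb(S_j<\gamma)$ and $\mu_+(\gamma)=\sum_j\Pb(S_j\le\gamma)$. Let $\gamma>0$ be the largest number with $\varphi(\gamma)\le A$ and $\mu_-(\gamma)\le Q$. It exists because both conditions hold near zero, $\varphi(\gamma)\ge\gamma$, and $\mu_-$ is left continuous. If $\varphi(\gamma)<A$, maximality gives $\mu_+(\gamma)\ge Q$.

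Toss a coin. Let $\tau$ be the first $j$ with $S_j\ge\gamma$ on heads, and the first $j$ with $S_j>\gamma$ on tails. As the bias varies, $\mu=\E\tau$ ranges over $[\mu_-(\gamma),\mu_+(\gamma)]$. Choose the bias so that $\mu\le Q$, with equality if $\varphi(\gamma)<A$. Since $(\gamma-S_j)1_{\{j<\tau\}}=(\gamma-S_j)_+$, Lemma \ref{lem:lower} gives
\begin{equation}\label{eq:cycle}
\frac{A+\E\sum_{j<\tau}S_j}{\mu}=\gamma+\frac{A-\varphi(\gamma)}{\mu}\le AC^*.
\end{equation}

For $i,j\ge1$, the event $\tau>i+j$ implies $S_i<\gamma$ and $S_{i+j}-S_i<\gamma$. Thus $\Pb(\tau>i+j)\le\Pb(\tau>i)\Pb(\tau>j)$, which also holds when $i$ or $j$ is zero. With $q_j=\E(\tau-j)_+$, summation over $i$ gives
\[
q_j\le\mu\,\Pb(\tau>j)=\mu(q_j-q_{j+1}).
\]
Hence $q_Q\le\mu(1-1/\mu)^Q\le\mu(1-1/Q)^Q$, and $\E[\tau\wedge Q]=\mu-q_Q\ge\mu/\rho_Q$.

Replacing $\tau$ by $\tau\wedge Q$ does not increase the numerator on the left of (\ref{eq:cycle}). By the renewal reward theorem, clearing with cycle $\tau\wedge Q$ costs at most $\rho_QAC^*$. This cost is a weighted average of the costs of the two policies obtained by fixing the coin. Both are capacitated IRPs, because the $S_j$ take finitely many values in any bounded interval. One of them satisfies the first claim.

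For the converse, let type 1 have probability $1/Q$ and $\omega_1=A$. Consider a complete clearing policy with $AC<\infty$, and append a final clearing at time $T$. Its expected extra cost is bounded along a subsequence, as in Lemma \ref{lem:lower}. The clearings divide the arrivals into runs, and a run of length $a$ needs $\lceil a/Q\rceil$ vehicles.

Cut the runs further after every type 1 arrival. Each new cut raises the number of vehicles needed by at most one, and the policy paid at least $A$ for waiting in that period. The cost is therefore at least $A\sum_i\lceil a_i/Q\rceil$, where the $a_i$ are the completed gaps between type 1 arrivals. These gaps are geometric with mean $Q$, and
\[
\E\lceil a_i/Q\rceil=\sum_{j\ge0}(1-1/Q)^{jQ}=\rho_Q.
\]
Thus $AC\ge A\rho_Q/Q$.

On the other hand, send one vehicle at every type 1 arrival, and one with probability $\kappa>0$ in each other period. Under priority loading, type 1 never waits. The load is a reflected random walk with bounded steps and negative drift, so its mean is bounded by a constant $c(\kappa,Q)$. Hence $AC^*\le A(1/Q+\kappa)+\omega_2c(\kappa,Q)$. Taking first $\kappa$ and then $\omega_2$ small completes the proof.
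\end{proof}

\section{Conclusions}\label{sec:conclusions}

With finite vehicles, emptying the system at each dispatch can be substantially suboptimal. For unit arrivals of i.i.d.\ types the worst-case ratio is exactly $\rho_Q$, and the instantaneous rate policy, modified to send full vehicles, achieves it. For general exogenous inputs, a monotone threshold policy minimizes total or discounted cost. With an unlimited fleet and a finite undiscounted horizon, a conditional simulator suffices to come within any fixed relative error of the optimum in polynomial time.

Two questions remain. The approximation scheme does not cover a fleet limit, such as the single vehicle per period of \cite{PP03}, because the repair step may call for vehicles that are unavailable. We also do not know whether the exponent of $T$ can be made independent of $\varepsilon$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:sparse}]
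We postpone the vehicles of $d$ to ticks, and then show that a few vehicles bought in hindsight make the postponement cheap. All estimates are on a fixed path. Integrals without limits are over $[0,T+1)$.

\emph{Step 1: counting ticks.} A unit of type $i$ arriving in period $s$ contributes $\min\{R,\omega_i(T+1-s)\}$ to $\int V$. In any schedule it either uses a unit of capacity, which costs $1$, or waits until the end. Also, by (\ref{eq:load}), any schedule pays at least $\OFF(b_j,b_{j+1})>R$ in periods $b_j+1,\dots,b_{j+1}$, for each $j<r$. Therefore
\begin{equation}\label{eq:basic}
\int V\le R\,\OFF,\qquad r\le\OFF/R.
\end{equation}
In particular, there are at most $L^3\,\OFF$ global ticks.

If the first block contains a local tick, then $\OFF\ge1/(2L^3)$. Indeed, if $\OFF<1$, never dispatching is optimal in hindsight, so $G(0)=\OFF$ and $\delta\le\int V+G(0)\le(R+1)\OFF$. Thus at most $r+2L^3\,\OFF\le3L^3\,\OFF$ blocks contain local ticks. Each has at most $\nu2^\nu$ of them. Since $\nu=L^7\ge128$,
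\[
|p|\le L^3(1+3\nu2^\nu)\,\OFF\le4\nu^22^\nu\,\OFF\le3^\nu\,\OFF.
\]

\emph{Step 2: postponement.} Let the $d_t$ vehicles of period $t$ join a first-in, first-out queue at time $t$. We release them as follows, and write $\sigma$ for the release times. In each block, run the clock (\ref{eq:clock}) with the releases made so far. At each of its first $\nu$ ticks, release one vehicle if the queue is nonempty. If the $\nu$-th tick occurs, call the block \emph{long}, and call the part after that tick its \emph{tail}. In a tail, release one vehicle at each global tick at which the queue is nonempty. The part of a block outside its tail is its \emph{head}.

Let $x_t^*$ count the releases in $[t,t+1)$. Then $x^*$ is adapted and $|x^*|\le|d|$. The ticks in a head are the local ticks for the set $S$ of indices at which a release occurs. Hence $x^*\le p$.

If $|d|=0$, then $F_L(x^*)\le F(0)=F(d)$. So assume $|d|\ge1$, and abbreviate $F=F(d)\ge\max\{1,\OFF\}$.

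\emph{Step 3: the time spent in the queue.} Let $\mathcal B$ be the set of times at which the queue is nonempty after all events at that time. In a block with start $b$, put $c(u)=V(u)+W^b(u;\sigma)$ in the head and $c(u)=V(u)$ in the tail.

Cut time into left-closed, right-open pieces at the block starts, at the ticks of the running clock in heads, and at the global ticks in tails. The integral of $c$ over each piece is at most $\delta$. A piece that meets $\mathcal B$ ends with a release or at the end of a block. Hence
\begin{equation}\label{eq:busy}
\int_{\mathcal B}c\le\delta(|d|+r+1)\le3F/L.
\end{equation}

At a time $u\notin\mathcal B$, every vehicle sent so far by $d$ has been released, and none earlier than under $d$. So $\sigma[s+1,u]\ge D(\lfloor u\rfloor)-D(s)$ for each $s\le\lfloor u\rfloor$. With $W_0(d)=0$, this gives
\begin{equation}\label{eq:idle}
W^b(u;\sigma)\le W^0(u;\sigma)\le W_{\lfloor u\rfloor}(d),\qquad u\notin\mathcal B.
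\end{equation}
By (\ref{eq:basic})--(\ref{eq:idle}), the integral of $c$ over all heads is at most $3F/L+RF+F\le2RF$. The head of a long block contributes $\nu\delta$. Thus there are at most $2RF/(\nu\delta)=2F/L^4$ long blocks.

\emph{Step 4: extra vehicles.} We add three groups of vehicles. They serve only to bound $H(x^*)$, so they need not be adapted.

(a) \emph{Vehicles for old items.} Consider the following auxiliary loading. Each released vehicle takes whatever remains of the load it carried under $d$. Whenever the volume of waiting old items is at least $1$, extra vehicles remove full loads of old items until less than $1$ remains. Let $\sigma_a$ be their departure times and $n_a$ their number.

Every unit on these vehicles waited throughout its youth, at a cost of $R$. The waiting cost rate of young items under the auxiliary loading is at most $V\le c$ on $\mathcal B$. Outside $\mathcal B$ it is at most $W_{\lfloor u\rfloor}(d)$, because everything shipped by $d$ has then left. Hence $Rn_a\le3F/L+F$, and $n_a\le3F/L^2$.

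Under this loading, the waiting volume of types $1,\dots,k$ is always at most $v_k(u)+1$. The lower bound in the proof of Lemma \ref{lem:load} holds for any loading. So for all $k$, $u$ and $s\le\lfloor u\rfloor$,
\begin{equation}\label{eq:old}
\Lambda_k(s,\lfloor u\rfloor)-\sigma[s+1,u]-\sigma_a[s+1,u]\le v_k(u)+1.
\end{equation}

(b) \emph{Vehicles at block starts.} Add one vehicle at each of $b_1,\dots,b_r$. There are at most $F/L^2$ of them.

(c) \emph{Vehicles for long blocks.} In each long block $[b,b')$, add a schedule $\pi$ attaining $\OFF(b,b'-1)$, which is at most $R$ by the definition of the blocks. The schedule is empty if $b'=b+1$. If it has $|\pi|$ vehicles, then
\[
L|\pi|+\int_b^{b'}W^b(u;\pi)\,du\le LR=L^3.
\]
Over all long blocks, these quantities sum to at most $2F/L$.

\emph{Step 5: the total cost.} Let $\sigma'$ consist of $\sigma$ and the three groups. Take $u$ in a block with start $b$, and consider the maximum defining $W^0(u;\sigma')$ in (\ref{eq:local}). If $s<b$, the interval $[s+1,u]$ contains the vehicle of group (b) at time $b$. By (\ref{eq:old}), the term for this $s$ is at most $v_k(u)$. The terms with $s\ge b$ are those of $W^b$. Therefore
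\[
W^0(u;\sigma')\le V(u)+W^b(u;\sigma').
\]
Adding vehicles cannot increase (\ref{eq:local}). So the right side is at most $c(u)$ in a head, and at most $c(u)+W^b(u;\pi)$ in a tail. We use this bound on $\mathcal B$, and (\ref{eq:idle}) outside $\mathcal B$.

Finally, let $z_t$ count the extra vehicles in $[t,t+1)$. Comparing (\ref{eq:load}) with (\ref{eq:local}) gives $W_t(x^*+z)\le W^0(u;\sigma')$ for every $u\in[t,t+1)$. Combining (\ref{eq:busy}) with the bounds for groups (a), (b) and (c), we obtain
\[
H(x^*)\le\int W^0(u;\sigma')\,du+L|z|\le G(d)+\frac{3F}{L}+\frac{3F}{L}+\frac{F}{L}+\frac{2F}{L}.
\]
Since $|x^*|\le|d|$, it follows that $F_L(x^*)\le(1+9/L)F(d)$.
\end{proof}

\end{document}
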